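# Online Bipartite Matching with Unknown I.I.D. Arrivals: An Analysis of Ranking Based on Exponential Capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mahdian and Yan [12] proved that the ranking algorithm is 0.696-competitive when the online nodes arrive in random order, and hence when they are drawn i.i.d. from an unknown distribution. Peng and Tang [15] recently raised the constant to 0.698. We show that on $n$ i.i.d. arrivals from an unknown distribution, ranking has competitive ratio at least $(1-1/\sqrt{2\pi n})\,\rho$, where

$$\rho=1-e^{-\gamma}/2=0.71927\ldots$$

and $\gamma$ is Euler's constant. For Poisson arrivals the ratio is at least $\rho$. Both bounds extend to vertex weights if $n$, or the time horizon, is known.

For an arbitrary fixed graph in random order, we prove the factor $\rho$ against a weaker benchmark, the expected optimum of a Poisson resampling of the graph. We do not improve the worst-case ratio against the maximum matching of a fixed graph.

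The analysis has two steps. First, we use the Poisson–exponential duality of Dütting, Feldman, and Molina [4] to compare the algorithm with a fractional solution built from the algorithm's own random ranks. This gives a factor-revealing differential inequality for each offline node. Second, we solve that inequality explicitly. No LP solver is used.

**Keywords:** online matching, unknown distribution, random arrival, ranking

## 1. INTRODUCTION

In online bipartite matching, a set of girls is known in advance and boys arrive one at a time. Each boy must be matched at once to a free compatible girl, or left unmatched. The ranking algorithm of Karp, Vazirani, and Vazirani [11] orders the girls at random and gives each boy his first free neighbor. Its competitive ratio of $1-1/e$ is optimal for adversarial arrivals.

Mahdian and Yan [12] showed that the ratio is at least 0.696 when the boys arrive in random order. Their bound therefore also holds when the boys are i.i.d. samples from a distribution that the algorithm does not know. To our knowledge, the best previous guarantee of any algorithm in either model is 0.698015, due to Peng and Tang [15]. The methods behind these numbers are nearly exhausted. The polynomial size LPs of [12] cannot certify more than 0.7014, and the primal-dual framework studied in [14] cannot certify more than 0.7027.

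We pass both limits for unknown i.i.d. arrivals, with the same algorithm. Let $\rho=1-e^{-\gamma}/2>0.719$. Our main theorem (Theorem 4.3) has three consequences.

- On $n$ i.i.d. boys from an unknown distribution, ranking is $(1-1/\sqrt{2\pi n})\rho$-competitive. This exceeds the bound of [15] for every $n\ge200$.
- On Poisson arrivals with unknown rates, ranking is $\rho$-competitive.
- On any fixed graph in random order, the expected size of ranking's matching is at least $\rho\cdot\mathrm{OPT}^*$. Here $\mathrm{OPT}^*$ is the expected size of a maximum matching after each boy is independently replaced by a Poisson(1) number of copies.

All three extend to weighted girls, using a variant of ranking that knows $n$ or the time horizon. The third improves on [12, 15] for graphs in which $\mathrm{OPT}^*$ is at least 0.971 times the maximum matching. It does not improve their worst case over all fixed graphs, and that problem remains open.

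**Our Technique.**

Earlier analyses fix an optimal matching before the ranks are drawn, and then examine its edges one by one. We let the comparison solution depend on the ranks. Dütting, Feldman, and Molina [4] proved that the expected optimum under Poisson arrivals equals the expected value of a fractional problem in which the girls have independent exponential capacities. We generate these capacities from the ranks, so that highly ranked girls, who tend to be taken early, have small capacity.

At any moment, given the history, the rank of each free girl is uniform on an interval, independently of the others. Reflecting all these ranks within their intervals preserves their joint law. It also moves the large capacities to the best girls who are still free. The resulting fractional solution certifies that many boys have a good free neighbor.

We combine this with a rule for splitting each matched edge between its endpoints. The analysis then reduces to a differential inequality with a closed-form solution.

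**Related Work.**

Goel and Mehta [6] introduced the random arrivals model. Karande, Mehta, and Tripathi [10] beat $1-1/e$ in it independently of [12], and showed that ranking is at most 0.727-competitive on fixed graphs. Splitting matched edges according to ranks is due to Devanur, Jain, and Kleinberg [3]. Splits that also depend on the arrival time, and the rank thresholds that we call ceilings, come from Huang, Tang, Wu, and Zhang [8]. They were developed further in [9, 14, 15].

The study of *known* distributions began with Feldman et al. [5]. The ratio was improved to 0.702 in [13] and later to 0.716 in [7]. Dütting, Feldman, and Molina [4] then reached $1-e^{1-e}\approx0.8206$, matching the upper bound of [2]. They also proved that this value is unattainable for unknown distributions.

Their duality theorem is the only non-textbook result that we use. The idea of coupling exponential capacities with an online process is also theirs. They couple the capacities with the arrivals, in an algorithm that knows the rates. We couple them with the ranks, and only in the analysis.

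## 2. PRELIMINARIES

**Setting.**

There are $m$ girls, with weights $w_1\ge\dots\ge w_m>0$, and $n$ boys. The neighborhood $N_v\subseteq[m]$ of boy $v$ is drawn from a distribution $\pi_v$ unknown to the algorithm. His arrival time $x_v$ is uniform on $[0,1]$. All these variables are independent. The value of a matching is the total weight of its girls. At time $x$, we always write $\tau=1-x$.

If every $\pi_v$ is a point mass, this is the random arrivals model. If all $\pi_v$ are equal, it is the unknown i.i.d. model.

**Two Benchmarks.**

Let $\mathrm{OPT}$ be the expected value of an optimal matching. Let $\mathrm{OPT}^*$ be the same quantity for the *Poisson instance*, in which the number of boys with neighborhood $S$ is Poisson with mean $\sum_v\pi_v(S)$, independently for each $S$.

**The Ranking Algorithm.**

Each girl $u$ draws an independent uniform *score* $s_u\in(0,1)$. A boy arriving at time $x$ takes the free neighbor that maximizes $w_us_u^{\,1-x}$, if he has a free neighbor. Ties have probability zero, and we ignore them. Let $\mathrm{ALG}$ be the expected value obtained.

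With equal weights this is exactly the algorithm of [11], and it needs neither the arrival times nor $n$. With general weights, an algorithm that knows $n$ can generate the times by sorting $n$ uniform numbers.

**Poisson–Exponential Duality.**

A *source* is a pair $t=(v,S)$, with supply $\lambda_t=\pi_v(S)$. We write $t\sim u$ if $u\in S$. An *allocation* consists of numbers $Y_{tu}\ge0$, for $t\sim u$, with $\sum_uY_{tu}\le\lambda_t$. The *load* of $u$ is $Y_u=\sum_tY_{tu}$.

For $z\in\mathbb R_{\ge0}^m$, let $f_j(z)$ be the maximum of $Y_1+\dots+Y_j$ over allocations with $Y_u\le z_u$ for all $u$. Let $\nu_j$ be the size of a maximum matching between the girls $[j]$ and the boys of the Poisson instance.

THEOREM 2.1 (Dütting, Feldman, and Molina [4, Theorem 3.1 and Lemma 2.3]). *If $Z_1,\dots,Z_m$ are independent exponential variables of mean 1, then $\mathrm E[f_j(Z)]=\mathrm E[\nu_j]$ for every $j$.*

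## 3. DERIVING A FACTOR-REVEALING INEQUALITY

For $\tau\in[0,1]$ and $s\ge0$, define

$$k(\tau)=\frac{e^{-\gamma\tau}}{\Gamma(1+\tau)},\qquad g(\tau,s)=k(\tau)s^\tau .$$

Section 4.1 explains this choice. We write $g_s$ and $g_\tau$ for the partial derivatives.

When girl $u$ is matched at time $x$, the boy receives the *share* $w_ug(\tau,s_u)$ and the girl receives $w_u(1-g(\tau,s_u))$. Thus each boy maximizes his own share, and the shares add up to the value of the matching. We bound the boys' and the girls' shares separately.

### 3.1 Capacities from Scores

LEMMA 3.1. *There are continuous functions $C_u=C_u(s_1,\dots,s_{u-1})\in[0,n]$ such that, for every score vector $s$, some allocation has loads $Y_u=\min\{C_u,\ln(1/s_u)\}$ for all $u$. Moreover,*

$$\mathrm{OPT}^*=\sum_uw_u\,\mathrm E\big[1-e^{-C_u}\big]. \tag{1}$$

PROOF. Put $Z_u=\ln(1/s_u)$. These are independent exponential variables of mean 1. Let $\Lambda(B)$ be the total supply of the sources adjacent to a set $B$ of girls. By the max-flow min-cut theorem,

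$$f_j(Z)=\min_{B\subseteq[j]}\Big(\Lambda(B)+\sum_{u\in[j]\setminus B}Z_u\Big).$$

The minimum over sets not containing $j$ is $f_{j-1}(Z)+Z_j$. The minimum over sets containing $j$ depends only on $Z_1,\dots,Z_{j-1}$, and we call it $f_{j-1}(Z)+C_j$. Then $0\le C_j\le\Lambda(\{j\})\le n$ and $f_j-f_{j-1}=\min\{C_j,Z_j\}$.

Build an allocation by adding the girls in order, each time extending to a maximum flow by augmenting paths. Augmentation never decreases a load. When girl $j$ is added, the total load of $[j-1]$ is already maximum, so those loads do not change. Girl $j$ therefore receives $f_j-f_{j-1}$.

The matchable sets of girls form a matroid, so the optimum of the Poisson instance is $\sum_jw_j(\nu_j-\nu_{j-1})$. By Theorem 2.1, its expectation is $\sum_jw_j\mathrm E[\min\{C_j,Z_j\}]$. Since $Z_j$ is independent of $C_j$, this is (1). □

### 3.2 Two Properties of Ranking

#### 3.2.1 Monotonicity Property

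A girl is *free at time $x$* if no boy arriving before $x$ has taken her. The following fact is standard (see [1, 3, 11]).

LEMMA 3.2. *Fix the scores, neighborhoods and arrival times, and run the algorithm on any subset of the girls. If a boy is deleted, every girl who was free at time $x$ is still free at time $x$.*

PROOF. Let $F$ and $F'$ be the free sets with and without the deleted boy. We show by induction that $F\subseteq F'$. The deleted boy can only shrink $F$. If another boy takes $u$ from $F'$, then either $u\notin F$, or $u$ is also his best choice in $F$. □

Let $t=(v,S)$ and $x<1$. Define

$$M_t(x)=\max\{w_ug(\tau,s_u):u\in S\text{ is free at time }x\text{ in the run without }v\},$$

where an empty maximum is 0. This is the share that $v$ would get by arriving at time $x$ with neighborhood $S$. Hence the boys' expected total share is

$$\int_0^1\mathrm E\Big[\sum_t\lambda_tM_t(x)\Big]dx. \tag{2}$$

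For $u\in S$, define the *cutoff* $a_{tu}(x)\in[0,\infty)$ by

$$w_u\,g(\tau,a_{tu}(x))=\max\{w_{u'}g(\tau,s_{u'}):u'\in S\setminus\{u\}\text{ is free at time }x\text{ in the run without }u\text{ and }v\}.$$

This is the score that $u$ needs in order to beat her rivals. The *ceiling* of $u$ and the *demand* for $u$ at score $p$ are

$$b_u(x)=\min\Big(\{1\}\cup\{a_{(v,N_v),u}(x_v):x_v<x,\ u\in N_v\}\Big),\qquad r_u(x,p)=\sum_{t\sim u}\lambda_t\mathbf 1[a_{tu}(x)\le p].$$

Let $b_u^{-v}(x)$ be the ceiling in the instance without boy $v$. Cutoffs, ceilings and demands of $u$ do not depend on $s_u$.

LEMMA 3.3.

*(i) Girl $u$ is free at time $x$ if and only if $s_u<b_u(x)$.*

*(ii) We have $b_u^{-v}(x)\ge b_u(x)$, with equality for $x\le x_v$.*

*(iii) If $u$ is free at time $x$ and $t\sim u$, then $M_t(x)=w_u\,g(\tau,\max\{s_u,a_{tu}(x)\})$.*

PROOF. While $u$ is free, the run agrees with the run without $u$. So she is taken by the first adjacent boy whose cutoff is below her score, which proves (i).

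By Lemma 3.2, deleting $v$ can only raise the cutoffs of the other boys. It also changes nothing before $x_v$. This proves (ii).

For (iii), let $t=(v,S)$. By Lemma 3.2, $u$ is also free at time $x$ in the run without $v$. Up to time $x$, that run therefore agrees with the run without $u$ and $v$. □

#### 3.2.2 Reflection Property

Fix a time $x$. The *history* $\mathcal H$ consists of all neighborhoods and arrival times, the matching produced before time $x$, and the scores of the girls in that matching. Define the *reflected scores* by

$$s'_u=\begin{cases}b_u(x)-s_u&\text{if }u\text{ is free at time }x,\\ s_u&\text{otherwise.}\end{cases}$$

LEMMA 3.4. *The history determines the ceilings of the free girls. Given $\mathcal H$, their scores are independent, and $s_u$ is uniform on $(0,b_u(x))$. In particular, $s'$ and $s$ have the same conditional law.*

PROOF. Fix a possible history, with matching $M$. The algorithm produces $M$ exactly when, at each arrival before time $x$, one of the following holds:

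- the boy's partner in $M$ beats all his other neighbors that $M$ has not yet used;
- he has no partner in $M$, and $M$ has already used all his neighbors.

Any such condition on the score of a girl $u$ outside $M$ compares her with a girl in $M$, whose score is fixed. It thus has the form $s_u<\text{constant}$. The minimum of these constants and 1 is $b_u(x)$. The scores consistent with the history therefore form a product of intervals. □

### 3.3 The Boys' Shares

For $c\in[0,\infty)$, define

$$h(\tau)=\frac\tau2+\frac{\tau^3}8,\qquad \sigma_c(\tau)=e^{-c}h(\tau),\qquad y_c(z)=\min\{c,\ln(1/z)\},$$

$$\varphi_c(z)=\int_0^zy_c(\zeta)\,d\zeta=\int_0^c\min\{z,e^{-\theta}\}\,d\theta\qquad(0\le z\le1).$$

Writing $\sigma=\sigma_c(\tau)$, let

$$P_c(\tau,b)=\int_0^bg_s(\tau,p)\,\varphi_c\big(b-p+\min\{p,\sigma\}\big)\,dp,\qquad D_c(\tau,p)=\min\{p,\sigma\}\,g_s(\tau,p).$$

Exchanging the order of integration gives a second form:

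$$P_c(\tau,b)=\int_0^by_c(z)\,g\big(\tau,\min\{b,\,b-z+\sigma\}\big)\,dz. \tag{3}$$

LEMMA 3.5. *For every $x\in(0,1)$,*

$$\mathrm E\Big[\sum_t\lambda_tM_t(x)\Big]\ge\sum_uw_u\,\mathrm E\Big[P_{C_u}(\tau,b_u(x))-\int_0^{b_u(x)}D_{C_u}(\tau,p)\,r_u(x,p)\,dp\Big].$$

PROOF. We omit $x$ from the notation. Apply Lemma 3.1 to the reflected scores. This gives numbers $C'_u=C_u(s')$ and an allocation $Y'$ with loads $Y'_u=y_{C'_u}(s'_u)$. By Lemma 3.3(iii),

$$\sum_t\lambda_tM_t\ \ge\sum_{u\text{ free}}\sum_{t\sim u}Y'_{tu}M_t\ \ge\sum_{u\text{ free}}w_u\int_0^{b_u}g_s(\tau,p)\sum_{t\sim u}Y'_{tu}\mathbf 1[\max\{s_u,a_{tu}\}>p]\,dp. \tag{4}$$

Fix $\mathcal H$, a free girl $u$, and $p<b_u$. Put $\delta=\min\{p,\sigma_{C_u}(\tau)\}$. The innermost sum in (4) is nonnegative, is always at least $Y'_u-r_u(p)$, and equals $Y'_u$ when $s_u>p$. It is therefore at least

$$Y'_u\,\mathbf 1[s_u>p-\delta]-r_u(p)\,\mathbf 1[p-\delta<s_u\le p].$$

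Condition also on all scores except $s_u$. This fixes $C_u$, $C'_u$, $\delta$ and $r_u(p)$, while $s_u$ remains uniform on $(0,b_u)$. The event $s_u>p-\delta$ is the event $s'_u<b_u-p+\delta$. So the last display has conditional expectation

$$\frac1{b_u}\Big(\varphi_{C'_u}(b_u-p+\delta)-\delta\,r_u(p)\Big). \tag{5}$$

We next replace $C'_u$ by $C_u$, using a rearrangement argument. The function $z(c)=b_u-p+\min\{p,\sigma_c(\tau)\}$ is nonincreasing and is determined by $\mathcal H$. Hence, whichever of $C_u$ and $C_u'$ is larger,

$$\varphi_{C'_u}(z(C_u))-\varphi_{C_u}(z(C_u))=\int_{C_u}^{C'_u}\min\{z(C_u),e^{-\theta}\}\,d\theta\ \ge\int_{C_u}^{C'_u}\min\{z(\theta),e^{-\theta}\}\,d\theta.$$

By Lemma 3.4, $C_u$ and $C'_u$ have the same law given $\mathcal H$, so the last integral has conditional mean zero. Replacing $C'_u$ by $C_u$ in (5) thus cannot increase its expectation given $\mathcal H$.

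Integrating over $p$, the expected contribution of $u$ to (4) is at least

$$w_u\,\mathrm E\Big[\frac{\mathbf 1[s_u<b_u]}{b_u}\Big(P_{C_u}(\tau,b_u)-\int_0^{b_u}D_{C_u}(\tau,p)\,r_u(p)\,dp\Big)\Big].$$

The expression in parentheses does not depend on $s_u$, and it vanishes when $b_u=0$. Averaging over $s_u$ removes the factor in front of it. □

### 3.4 The Girls' Shares

Our factor-revealing inequality, which we establish in Section 4, is

$$\frac{\partial}{\partial b}P_c(\tau,b)\ \le\ \frac{\partial}{\partial\tau}\Big(1-g(\tau,b)-D_c(\tau,b)\Big)\qquad\text{for all }c\ge0\text{ and }\tau,b\in(0,1)\text{ with }b\ne\sigma_c(\tau). \tag{6}$$

LEMMA 3.6. *If (6) holds, the expected share of girl $u$ is at least*

$$w_u\int_0^1\mathrm E\Big[P_{C_u}(\tau,1)-P_{C_u}(\tau,b_u(x))+\int_0^{b_u(x)}D_{C_u}(\tau,p)\,r_u(x,p)\,dp\Big]dx.$$

PROOF. Fix everything except $s_u$, and write $P=P_{C_u}$ and $D=D_{C_u}$. Let $X(p)$ be the time at which $u$ is matched if $s_u=p$, with $X(p)=1$ if she is never matched. Since $g(0,p)=1$, her expected share divided by $w_u$ is

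$$\int_0^1(1-g-D)\big(1-X(p),p\big)\,dp+\int_0^1D\big(1-X(p),p\big)\,dp. \tag{7}$$

For fixed $p>0$, the function $1-g-D$ is Lipschitz in $\tau$ and vanishes at $\tau=0$. Also, $P(\tau,\cdot)$ is continuous, nondecreasing and piecewise continuously differentiable. By (6) and Lemma 3.3(i), the first term of (7) is at least

$$\int_0^1\!\int_{X(p)}^1\frac{\partial P}{\partial b}(\tau,p)\,dx\,dp=\int_0^1\!\int_{b_u(x)}^1\frac{\partial P}{\partial b}(\tau,p)\,dp\,dx=\int_0^1\big(P(\tau,1)-P(\tau,b_u(x))\big)\,dx.$$

Since $D(0,p)=0$, we can split the second term of (7) according to the boy who takes $u$. It equals

$$\sum_{v:\,u\in N_v}\int_0^{b_u^{-v}(x_v)}D(1-x_v,p)\,\mathbf 1[a_{(v,N_v),u}(x_v)\le p]\,dp.$$

The functions $b_u^{-v}$, $a_{(v,S),u}$ and $D$ are independent of $(x_v,N_v)$. The expectation of this sum is therefore

$$\int_0^1\sum_{t=(v,S)\sim u}\lambda_t\,\mathrm E\Big[\int_0^{b_u^{-v}(x)}D(\tau,p)\,\mathbf 1[a_{tu}(x)\le p]\,dp\Big]dx.$$

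As $D\ge0$, Lemma 3.3(ii) lets us lower the upper limit to $b_u(x)$. The sum over $t$ then gives $r_u(x,p)$. □

### 3.5 Adding the Two Bounds

Add Lemmas 3.5 and 3.6, using (2). Every term involving a ceiling or a demand cancels, and we obtain the following.

LEMMA 3.7. *If (6) holds, then*

$$\mathrm{ALG}\ \ge\ \sum_uw_u\,\mathrm E\Big[\int_0^1P_{C_u}(\tau,1)\,d\tau\Big].$$

## 4. SOLVING THE INEQUALITY

By (1) and Lemma 3.7, it remains to prove (6) and to compare $\int_0^1P_c(\tau,1)\,d\tau$ with $1-e^{-c}$.

### 4.1 An Illustrative Case

Consider the limit $c=\infty$, in which a girl's capacity is always filled. Then $\sigma_c=0$ and $D_c=0$. Requiring equality in (6) gives the equation

$$\int_0^bg_s(\tau,b-z)\ln\frac1z\,dz=-g_\tau(\tau,b). \tag{8}$$

Our function $g$ solves this equation with $g(0,\cdot)=1$. To verify this, define for $a>0$

$$H(a)=\int_0^1a\,z^{a-1}\ln\frac1{1-z}\,dz=\sum_{j\ge1}\frac a{j(j+a)}.$$

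The series gives $H(1+\tau)=H(\tau)+1/(1+\tau)$ and

$$\tau\le H(\tau)\le1,\qquad H'(\tau)\le\pi^2/6\qquad(0<\tau\le1). \tag{9}$$

The Weierstrass product $k(\tau)=\prod_{j\ge1}(1+\tau/j)e^{-\tau/j}$ gives $k'=-kH$. Both sides of (8) therefore equal $g(\tau,b)\big(H(\tau)+\ln(1/b)\big)$.

The same identities give

$$P_\infty(\tau,1)=\int_0^1g(\tau,1-z)\ln\frac1z\,dz=\frac{k(\tau)H(1+\tau)}{1+\tau}=-\frac d{d\tau}\,\frac{k(\tau)}{1+\tau}.$$

Consequently,

$$\int_0^1P_\infty(\tau,1)\,d\tau=1-\frac{e^{-\gamma}}2=\rho. \tag{10}$$

### 4.2 The General Case

For finite $c$, the shift $\sigma_c$ increases $P_c$, at the cost of the term $D_c$. The next two lemmas show that our shift is small enough for (6) and large enough to retain the factor $\rho$.

LEMMA 4.1. *Inequality (6) holds.*

The proof is a direct calculation, given in Appendix A.

LEMMA 4.2. *For every $c\ge0$, we have $\int_0^1P_c(\tau,1)\,d\tau\ge\rho\,(1-e^{-c})$.*

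PROOF. Let $\varepsilon=e^{-c}$, so that $y_c(z)=\int_\varepsilon^1\mathbf 1[z<a]\,da/a$. Insert this in (3) with $b=1$, and substitute $z=a\xi$ and $a=\eta+\varepsilon(1-\eta)$. We get $\int_0^1P_c(\tau,1)\,d\tau=(1-\varepsilon)F(\varepsilon)$, where

$$F(\varepsilon)=\int_{[0,1]^3}g\Big(\tau,\ \min\big\{1,\ 1-\xi(\eta+\varepsilon(1-\eta))+\varepsilon h(\tau)\big\}\Big)\,d\xi\,d\eta\,d\tau.$$

The function $g(\tau,\min\{1,\cdot\})$ is concave on $[0,\infty)$, and its argument here is nonnegative and affine in $\varepsilon$. So $F$ is concave on $[0,1]$, and it suffices to check the two endpoints.

By (10), $F(0)=\rho$. At the other endpoint,

$$F(1)=\int_0^1k(\tau)\Big(h(\tau)+\frac{1-h(\tau)^{1+\tau}}{1+\tau}\Big)d\tau.$$

Appendix B shows that $F(1)>0.721>\rho$. □

### 4.3 Results

Lemmas 3.7, 4.1 and 4.2, together with (1), give our main theorem.

THEOREM 4.3. *Suppose that the boys have independent neighborhoods, with arbitrary unknown distributions, and arrive in uniformly random order. Then the ranking algorithm satisfies*

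$$\mathrm{ALG}\ \ge\ \Big(1-\frac{e^{-\gamma}}2\Big)\mathrm{OPT}^*,$$

*where $\mathrm{OPT}^*$ is the expected optimum of the Poisson instance. For weighted girls, the same holds for the rule of Section 2, given $n$ or the arrival times.*

COROLLARY 4.4. *On $n$ i.i.d. boys from an unknown distribution, ranking has competitive ratio at least $(1-1/\sqrt{2\pi n})\rho$. On Poisson arrivals with unknown constant rates, it has competitive ratio at least $\rho$. Both bounds hold for weighted girls if $n$, respectively the time horizon, is known.*

PROOF. Let $o_j$ be the expected optimum with $j$ i.i.d. boys. For $j\ge n$ we have $o_j\ge o_n$. For $j<n$, keeping a random $j$ of $n$ boys shows that $o_j\ge(j/n)o_n$. If $N$ is Poisson with mean $n$, then

$$\mathrm{OPT}^*=\mathrm E[o_N]\ge\Big(1-\frac{\mathrm E[(n-N)^+]}n\Big)o_n=\Big(1-\frac{e^{-n}n^n}{n!}\Big)o_n\ge\Big(1-\frac1{\sqrt{2\pi n}}\Big)\mathrm{OPT}.$$

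This proves the first claim.

Now suppose that each nonempty neighborhood $S$ arrives at Poisson rate $\lambda_S$ on $[0,1]$. For large $n$, take $n$ i.i.d. boys who have neighborhood $S$ with probability $\lambda_S/n$ and are otherwise isolated. The Poisson instance of this input is the given one. As $n\to\infty$, the process of non-isolated arrivals converges in total variation to the given Poisson process. The algorithm's value is bounded, so Theorem 4.3 passes to the limit. □

Taking each $\pi_v$ to be a point mass gives the statement about fixed graphs in the introduction. In that case $\mathrm{OPT}^*$ can be as small as $(1-1/e)\mathrm{OPT}$, as a disjoint union of edges shows. This is why Theorem 4.3 does not improve the worst-case ratio on fixed graphs. We do not know whether $\rho$ is tight for ranking under i.i.d. arrivals.

## APPENDIX

## A. THE DIFFERENTIAL INEQUALITY

We prove Lemma 4.1. Fix $c\ge0$ and $\tau,b\in(0,1)$. Write

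$$\varepsilon=e^{-c},\qquad h=h(\tau),\qquad \sigma=\varepsilon h,\qquad H=H(\tau),\qquad \ell=\ln(1/b).$$

We omit the argument $\tau$ and the subscript $c$. Recall that $-g_\tau(b)=g(b)(H+\ell)$.

We have $\tau/2\le h\le\tau$. Since $H\ge\tau$ by (9), we also have

$$h'+h/\tau-hH=1+\tau^2/2-hH\le1. \tag{11}$$

**The case $b<\sigma$.** Here $b<\varepsilon$, so $y=c$ on $(0,b)$. By (3), $P(b)=c\,b\,g(b)$, and the left side of (6) is $c(1+\tau)g(b)$.

Since $D(b)=\tau g(b)$, the right side of (6) is $g(b)\big((1+\tau)(H+\ell)-1\big)$. It therefore suffices to show that $H+\ell-c\ge1$. This follows from $b<\varepsilon\tau$, which gives

$$H+\ell-c\ \ge\ \tau+\ln(1/\tau)\ \ge\ 1.$$

**The case $b>\sigma$.** Differentiating (3) gives

$$\frac{\partial P}{\partial b}=y(b)g(\sigma)+\int_0^by(z)\,g_s\big(\min\{b,\,b-z+\sigma\}\big)\,dz.$$

Put $\Delta(z)=g_s(b-z)-g_s(\min\{b,\,b-z+\sigma\})$. As $g_s$ is decreasing, $\Delta\ge0$. Direct integration gives $\int_0^b\Delta(z)\,dz=g(\sigma)-\sigma g_s(b)$.

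Using $y(z)\ge y(b)$ for $z\le b$, and then (8), we obtain

$$\frac{\partial P}{\partial b}\ \le\ \int_0^by(z)\,g_s(b-z)\,dz+\sigma y(b)g_s(b)\ =\ -g_\tau(b)-B+\sigma y(b)g_s(b),$$

where

$$B=\int_0^b\Big(\ln\frac\varepsilon z\Big)^{\!+}g_s(b-z)\,dz.$$

In this case $D(b)=\sigma g_s(b)$. By (11),

$$\frac{\partial D}{\partial\tau}=g_s(b)\big(\sigma'+\sigma/\tau-\sigma H-\sigma\ell\big)\le g_s(b)(\varepsilon-\sigma\ell).$$

Since $\ell-y(b)=(\ln(\varepsilon/b))^+$, inequality (6) will follow from

$$B\ \ge\ g_s(b)\Big(\varepsilon-\sigma\big(\ln(\varepsilon/b)\big)^+\Big). \tag{12}$$

If $b\ge\varepsilon$, then $B\ge g_s(b)\int_0^\varepsilon\ln(\varepsilon/z)\,dz=\varepsilon g_s(b)$, which is (12).

Otherwise, let $q=b/\varepsilon\in(h,1)$ and $L=\ln(1/q)$. By (8),

$$B=g(b)(H+L)=g_s(b)\,\frac{b\,(H+L)}\tau .$$

So (12) reads $q(H+L)\ge\tau(1-hL)$. As $H\ge\tau$, it is enough to prove $(q+\tau h)L\ge\tau(1-q)$. By the standard bound $L\ge2(1-q)/(1+q)$, this reduces to $(2-\tau)q+2\tau h\ge\tau$. Finally, $q\ge h\ge\tau/2$ gives

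$$(2-\tau)q+2\tau h\ \ge\ (2+\tau)h\ \ge\ \tau.\qquad\square$$

## B. A NUMERICAL ESTIMATE

We show that $F(1)=\int_0^1k(\tau)f(\tau)\,d\tau>0.721$, where

$$f(\tau)=h+\int_h^1z^\tau\,dz=h+\frac{1-h^{1+\tau}}{1+\tau}.$$

We use the midpoint rule with an explicit error bound. On $(0,1)$ we have $0<f\le1$, $\ 0<h'\le7/8$, $\ h''\ge0$ and $\tau/h\le2$. Therefore

$$f'=h'(1-h^\tau)+\int_h^1z^\tau\ln z\,dz\ \le\ \frac78,$$

$$f''=h''(1-h^\tau)-2h'h^\tau\ln h-\tau(h')^2h^{\tau-1}+\int_h^1z^\tau\ln^2z\,dz\ \ge\ -\frac{49}{32}.$$

By (9), we have $0<k\le1$, $\ -1\le k'\le0$, and $k''=k(H^2-H')\ge-\pi^2/6$. It follows that

$$(kf)''\ \ge\ -\frac{\pi^2}6-\frac74-\frac{49}{32}\ >\ -5.$$

Hence the midpoint rule with ten intervals overestimates the integral by at most $5/(24\cdot10^2)<0.0021$.

| $\tau$ | $\Gamma(1+\tau)$, to five places | $k(\tau)\ge$ | $f(\tau)\ge$ | $k(\tau)f(\tau)\ge$ |
|---|---|---|---|---|
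| 0.05 | 0.97350 | 0.997 | 0.957 | 0.954 |
| 0.15 | 0.93304 | 0.982 | 0.900 | 0.883 |
| 0.25 | 0.90640 | 0.954 | 0.866 | 0.826 |
| 0.35 | 0.89115 | 0.916 | 0.847 | 0.775 |
| 0.45 | 0.88566 | 0.870 | 0.840 | 0.730 |
| 0.55 | 0.88887 | 0.818 | 0.843 | 0.689 |
| 0.65 | 0.90012 | 0.763 | 0.853 | 0.650 |
| 0.75 | 0.91906 | 0.705 | 0.869 | 0.612 |
| 0.85 | 0.94561 | 0.647 | 0.891 | 0.576 |
| 0.95 | 0.97988 | 0.589 | 0.916 | 0.539 |

Table 1: Lower bounds on the integrand at the ten midpoints.

The last column of Table 1 sums to 7.234. Thus $F(1)\ge0.7234-0.0021>0.721$. □
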